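\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ps}{\mathcal{P}_{\mathrm{sym}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Status Updates with Priorities:\\ The Price of Dropping Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prioritized status update streams that share one server. Maatouk, Sun, Ephremides and Assaad found a lexicographically age-optimal policy when service is exponential and the streams of each class are synchronized. Without synchronization, such a policy need not exist. We determine the resulting cost in two ways, for classes of at most $J\geq2$ streams. First, let service be exponential and let the packets of each class arrive in order of generation, at otherwise arbitrary times. We give a causal policy that carries at most $5\lceil\log_4J\rceil$ packets per transmission and is at least as good as every one-packet policy that respects the priorities. This holds for every class, sample path, and symmetric non-decreasing age penalty. In the worst case, $\frac12\log_2J-\frac54$ packets are necessary. A refined bound covers all arrival patterns, is tight up to a constant factor, and equals one for synchronized classes, which recovers the earlier theorem. Second, keep one packet per transmission, and allow arbitrary arrivals and i.i.d.\ service times of finite variance. For a fixed service distribution and number of classes, one causal policy is within a factor $O(\log J/\log\log J)$ of optimal for the time average of every order statistic of the ages in every class. This order is also best possible.
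\end{abstract}

\section{Introduction}
Monitoring systems often send data of unequal urgency over one channel. A roadside unit, for instance, forwards both safety messages and traffic reports. The freshness of each stream is measured by its Age of Information (\textbf{AoI}) \cite{kaul}, and the scheduler should keep the urgent streams as fresh as possible before it attends to the others.

Maatouk, Sun, Ephremides and Assaad \cite{mse} (see also \cite{msej}) formalized this goal as \emph{lex-age-optimality}, adapting a notion of Hajek and Seri \cite{hajek}. They proved that the Preemptive Priority, Maximum Age First, Last-Generated, First-Served (\textbf{PP-MAF-LGFS}) policy is lex-age-optimal in stochastic order, for all symmetric non-decreasing penalties at once. Their theorem assumes exponential service. It also assumes that all streams of a class have identical generation and arrival times, which excludes independent sensors and event-triggered sampling.

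Synchronization is also assumed in the single-class results of Sun, Uysal-Biyikoglu and Kompella \cite{suk}, and in their extension by Sun and Kompella \cite{sk} to several servers and transmission errors. Guarantees for unsynchronized streams usually concern one metric chosen in advance. For example, the weighted average age can be approximated within a constant for Bernoulli arrivals \cite{km}, and within a factor depending on the inter-generation moments for renewal arrivals \cite{sv}. To our knowledge, it was not known what it costs to serve all penalties with one policy when the streams are not synchronized. Our contributions, for classes of at most $J$ streams, are as follows.
\begin{itemize}
\item We let a transmission carry up to $s$ packets, and call $s$ the \emph{width}. For exponential service, we give a causal policy that dominates, class by class and path by path, every width-one policy that respects the priorities (Theorem~\ref{thm:main}). Its width is $1$ for synchronized classes, which yields the theorem of \cite{mse}. It is $O(\log J)$ whenever the packets of each class arrive in order of generation, for instance at the moment they are generated.
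\item We show that this width is optimal up to an absolute constant, even against schedulers that know the future (Theorem~\ref{thm:lower}). The bound covers the whole range from synchronized arrivals to unrestricted reordering, where the worst-case width is $\Theta(J)$. A faster one-packet server is a poor substitute for width: its rate must grow by a factor $J$, even for in-order arrivals (Proposition~\ref{prop:rate}).
\item With no extra resource, we remove both assumptions of \cite{mse} and obtain an approximate guarantee. For arbitrary arrivals, a fixed service distribution of finite variance and a fixed number of classes, one policy is within a factor $O(\log J/\log\log J)$ of optimal for the time average of every order statistic of the ages. No policy achieves a smaller order (Theorem~\ref{thm:same}).
\end{itemize}

Several ideas come from earlier work. The comparison of sorted age vectors under MAF is from \cite{suk}, and the optimality of LGFS is from \cite{bss}. Giving the online scheduler extra capacity is resource augmentation \cite{st,kp}; it was used in \cite{cgmp} to match an ideal switch exactly. Recency windows of rapidly growing sizes appear in the working-set structure of \cite{iacono}. Approximating all coordinates of a sorted vector at once was studied in \cite{kk}.

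Section II describes the model. Section III presents the policies and their guarantees, Section IV evaluates the width bounds, and Section V concludes. Full proofs are in the appendices.

\section{System Model}
\subsection{Notations and Definitions}
For a vector $\boldsymbol{x}$, we write $x^{(r)}$ for its $r$-th \emph{smallest} entry and $[\boldsymbol{x}]=(x^{(1)},x^{(2)},\ldots)$. Vectors are compared entrywise. For vectors of equal length, $[\boldsymbol{u}]\geq[\boldsymbol{v}]$ holds exactly when
\begin{equation}
|\{j:u^j\geq x\}|\geq|\{j:v^j\geq x\}|\quad\text{for all }x\in\mathbb{R}.
\label{eq:count}
\end{equation}
For two processes, $X\leq_{st}Y$ means that $\E\phi(X)\leq\E\phi(Y)$ for every non-decreasing functional $\phi$ for which the expectations exist \cite{ss}. This holds in particular if $X(t)\leq Y(t)$ for all $t$, almost surely, on a common probability space.

\subsection{Queuing Model}
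There are $I$ classes, numbered in decreasing order of priority. Class $i$ has $J_i$ streams, and $J=\max_iJ_i$. Each packet has a generation time $S\geq0$ and an arrival time $A\geq S$. Finitely many packets arrive in any bounded interval. The collection $\I$ of these times is independent of the server and the policy, and we condition on it throughout. The initial ages at time $0^-$ are finite and common to all policies.

For stream $(i,j)$, let $W^{i,j}(t)$ be the largest timestamp (generation time) that has arrived by time $t$. Let $U^{i,j}_\pi(t)$ be the largest timestamp delivered by time $t$ under policy $\pi$. Both start from the value $-\Delta^{i,j}(0^-)\leq0$. The stream is \emph{informative} when $U^{i,j}_\pi<W^{i,j}$, and a packet is informative when its timestamp exceeds $U^{i,j}_\pi$. We omit $i$ when the class is clear.

Except in Section~\ref{sec:same}, the server is described by \emph{opportunities} $0<t_1<t_2<\cdots$, which have no finite accumulation point and do not depend on the policy. The scheduler may change the content of the server at any time, using packets that have arrived. At each opportunity that content is delivered. By memorylessness, a preemptive server with i.i.d.\ exponential service times of rate $\mu$ is the case of Poisson opportunities of rate $\mu$. Other sequences model time-varying rates, or slotted channels with arbitrary erasures.

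\begin{definition}\textit{Width}:
A policy has width $s$ if it holds at most $s$ packets in the server. These are delivered together at an opportunity.
\end{definition}
Width is an extra resource: $s$ updates are aggregated into a frame that takes as long to send as one packet. We write $\Pi$ for the causal policies of width one. Policies may store and resend any packet, although ours need only the freshest packet of each stream.

\begin{definition}\textit{Clocks and Chronological Groups}:
A set of streams is a \emph{clock} if they have the same generation and arrival times. A set $G$ of streams is \emph{chronological} if, for all $j,j'\in G$ and $0^-\leq t<t'$,
\begin{equation}
W^j(t')>W^j(t)\ \Longrightarrow\ W^j(t')\geq W^{j'}(t).
\label{eq:chrono}
\end{equation}
\end{definition}
If the packets of $G$ arrive in order of generation, then $G$ is chronological, whatever the generation times. This includes the \emph{zero-delay} model $A=S$. Every clock is chronological, even if its packets arrive out of order.

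\begin{definition}\textit{Profile}:
A profile of $\I$ is a partition of each class into chronological groups, together with a partition of each group $G$ into $K_G$ clocks.
\end{definition}
A single stream is a clock, so every $\I$ has a profile. The assumption of \cite{mse} is that each class is one clock.

\subsection{Age Penalty Functions and Functionals}
The age of stream $(i,j)$ is $\Delta^{i,j}_\pi(t)=t-U^{i,j}_\pi(t)$, and $\D^i_\pi(t)$ is the age vector of class $i$. As in \cite{mse}, a class is evaluated by a non-decreasing functional of $\{p_t\circ\D^i_\pi(t),t\geq0\}$, where each $p_t$ belongs to the set $\Ps$ of symmetric non-decreasing functions. Two subfamilies will be used.
\begin{itemize}
\item The \emph{threshold penalties} $\sum_j\one\{\Delta^j>\alpha\}$, $\alpha\geq0$.
\item The \emph{ordered penalties} $p_\gamma(\D)=\sum_r\gamma_r\Delta^{(r)}$, with any $\gamma_r\geq0$. They include the sum, the maximum, the minimum and every quantile of the ages.
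\end{itemize}
We also use the discounted cost
\[
C^i(\pi)=\E\int_0^\infty e^{-t}\sum_j\Delta_\pi^{i,j}(t)\,dt,
\]
which is finite because ages grow at most at unit rate.

\section{Multi-class Scheduling without Synchronization}
\subsection{Lexicographic Comparison of Policies}
Consider the relation
\begin{equation}
\{p_t\circ\D^k_P(t),t\geq0\}\leq_{st}\{p_t\circ\D^k_\pi(t),t\geq0\}.
\label{eq:st}
\end{equation}
In \cite{mse}, $P\in\Pi$ is level $1$ lex-age-optimal if \eqref{eq:st} holds with $k=1$ for all admissible $\I$, all $p_t\in\Ps$ and all $\pi\in\Pi$. It is level $k$ lex-age-optimal if it is so at level $k-1$ and satisfies \eqref{eq:st} against every level $k-1$ lex-age-optimal $\pi$. It is lex-age-optimal if this holds for all $k$. Without synchronization, the first level already fails by a wide margin.

\begin{proposition}\label{prop:rate}
Consider one class of $J\geq2$ streams and exponential service, and let $\kappa<J$. There are initial ages and zero-delay arrivals such that no width-one policy $P$ with service rate $\kappa\mu$ satisfies \eqref{eq:st} for all $p_t\in\Ps$ and all $\pi\in\Pi$ with service rate $\mu$.
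\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

Taking $\kappa=1$ shows that the set of level $1$ lex-age-optimal policies can be empty. We therefore compare against a set that is never empty.

\begin{definition}\textit{Prioritized Policies}:
A width-one policy is \emph{$k$-prioritized} if, for each $i\leq k$, it delivers an informative packet of class $i$ only when it has no informative stream in classes $1,\ldots,i-1$.
\end{definition}
Every width-one policy is $1$-prioritized. The next lemma shows that the definition includes all policies that are best for the higher classes.

\begin{lemma}\label{lem:prior}
Fix any $\I$ and let service be exponential. If $\pi$ lexicographically minimizes $(C^1,\ldots,C^{k-1})$ over $\Pi$, then $\pi$ is almost surely $k$-prioritized.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

\subsection{A Dominating Policy}
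Within a clock, the oldest informative stream also holds a freshest packet. In general, the scheduler must choose between old streams and fresh packets. We handle this by applying MAF at several levels of freshness.

\begin{definition}\textit{Clock Rule}:
In each clock of the group, select an informative stream of maximum age, if there is one.
\end{definition}

\begin{definition}\textit{Window Rule}:
Rank the streams of a group $G$, $|G|\geq2$, by decreasing $W^j(t)$, breaking ties by index. For $\ell=1,\ldots,\lceil\log_4|G|\rceil$, \emph{window} $\ell$ consists of the first $\min\{4^\ell,|G|\}$ streams. In each window, select the five informative streams of largest age, or all informative streams if there are fewer.
\end{definition}
Ties in age are broken arbitrarily, and several windows may select the same stream. Let $\sigma_G=1$ if $|G|=1$, and otherwise let
\begin{equation}
\sigma_G=\min\{K_G,\ 5\lceil\log_4|G|\rceil\}.
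\end{equation}

\begin{definition}\textit{Preemptive Priority, Multi-Window} (\textbf{PP-MW}) \textit{Policy}:
Given a profile, the policy does the following at all times:
\begin{itemize}
\item it picks the highest-priority class that has an informative stream;
\item in each group $G$ of that class, it applies the clock rule if $\sigma_G=K_G$, and the window rule otherwise;
\item it loads the last-generated available packet of each selected stream.
\end{itemize}
\end{definition}
The policy is causal, and knows nothing about future traffic beyond the profile. Its width is at most
\begin{equation}
s=\max_{i}\sum_{G\subseteq\text{class }i}\sigma_G.
\label{eq:width}
\end{equation}

\begin{theorem}[Lexicographic Dominance of PP-MW]\label{thm:main}
Fix any $\I$, any profile of $\I$ and any sequence of opportunities. Let $P$ be PP-MW, of width \eqref{eq:width}. For every class $k$ and every $k$-prioritized width-one policy $\pi$, causal or not,
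\begin{equation}
[\D^k_P(t)]\leq[\D^k_\pi(t)]\quad\text{for all }t\geq0.
\label{eq:path}
\end{equation}
In particular, for exponential service, \eqref{eq:st} holds for all $p_t\in\Ps$ and all almost surely $k$-prioritized $\pi\in\Pi$.
\end{theorem}
\begin{IEEEproof}
We count the streams whose delivered timestamp is at least a threshold $x$. If $P$ falls behind $\pi$ for the first time at count $r$, we show that one window has made $5r$ selections of a kind that can occur only $5r-1$ times. Dominance in the higher classes then shows that $P$ is free to serve class $k$ whenever $\pi$ is. The details are in Appendix~\ref{app:main}.
\end{IEEEproof}

If every class is chronological and $J\geq2$, then $s\leq5\lceil\log_4J\rceil$, whatever the number of classes. If every class is a clock, then $s=1$, and PP-MW treats informative packets exactly as PP-MAF-LGFS does. This gives \cite[Theorem~1]{mse}.

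\begin{corollary}\label{cor:sync}
Let every class be a clock, let service be exponential, and let $P$ be PP-MAF-LGFS. For each $\I$, \eqref{eq:st} holds against every $\pi\in\Pi$ with $C^i(\pi)=C^i(P)$ for all $i<k$. In particular, $P$ is lex-age-optimal.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{The Necessary Width}
The width \eqref{eq:width} cannot be reduced by more than a constant factor, even if we ask for much less than \eqref{eq:path}. Consider one class with exponential service, and fix the group sizes $|G|$ and the numbers $K_G\leq|G|$. Let $s^*$ be the least width with the following property. For all initial ages and every $\I$ that has a profile with these parameters, some policy $Q$ of that width, possibly non-causal, satisfies
\begin{equation}
\E\,p(\D_Q(t))\leq\E\,p(\D_\pi(t))
\label{eq:weak}
\end{equation}
for all $t$, all threshold penalties $p$ and all $\pi\in\Pi$.

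\begin{theorem}[Optimality of the Width]\label{thm:lower}
With $h_G=\min\{K_G,1+\lfloor\log_2|G|\rfloor\}$,
\begin{equation}
\frac14\sum_Gh_G\leq s^*\leq\sum_G\sigma_G\leq4\sum_Gh_G.
\label{eq:sandwich}
\end{equation}
If there is a single group $G$, with $J$ streams and $K$ clocks, then, even when only zero-delay arrivals are considered,
\begin{enumerate}
\item $s^*\geq h_G/2-5/4$, which exceeds $\frac12\log_2J-\frac54$ when $K=J$;
\item $s^*=K$ whenever $J\geq4(2K)^{K-1}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use periodic clocks whose sizes and periods grow geometrically. Each of them requires a constant number of deliveries per opportunity. See Appendix~\ref{app:lower}.
\end{IEEEproof}

\subsection{Width One and General Service Time}\label{sec:same}
We now allow no extra width. The arrivals are arbitrary and no profile is given. Transmission times are positive and i.i.d., with mean $1/\mu$ and variance $c^2/\mu^2<\infty$. Let $\Pi'$ be the set of non-preemptive one-packet policies that may know $\I$ in advance, but not the future transmission times. For exponential service, $\Pi'$ also contains the preemptive policies of this kind. Define
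\[
\bar p^{\,i}_\gamma(\pi)=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tp_\gamma(\D^i_\pi(t))\,dt.
\]
Let $q\geq2$ be the least integer with $q^q\geq2J$, and let $R=I(q+2)$. Note that $q=\Theta(\log J/\log\log J)$ as $J\to\infty$.

\begin{definition}\textit{Multi-Horizon} (\textbf{MH}) \textit{Policy}:
The policy works in rounds of $R$ consecutive transmissions. At the start $\tau$ of a round, it makes $q+2$ selections in each class:
\begin{itemize}
\item for each $\ell=0,\ldots,q$, a stream of maximum age among those with $\tau-W^j(\tau)\leq Rq^\ell/\mu$;
\item the next stream in a fixed cyclic order of the class.
\end{itemize}
It then sends the freshest packet of each selection in turn. When there is nothing to send, it spends one transmission time on a dummy packet, like the waiting step in \cite{sv}. The first round starts after an independent delay with density $\Pr(Y>y)/\E Y$, where $Y$ is the length of a round.
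\end{definition}

\begin{theorem}[Simultaneous Approximation]\label{thm:same}
Under the assumptions of this subsection, the following hold.
\begin{enumerate}
\item For every $\I$, every class $i$, every $\gamma\geq0$ and every $\pi\in\Pi'$, the causal policy $Q=\textup{MH}$ satisfies
\begin{equation}
\bar p^{\,i}_\gamma(Q)\leq\rho\,\bar p^{\,i}_\gamma(\pi)
\label{eq:ratio}
\end{equation}
with $\rho=2q+1+7I(q+2)+\frac32c^2$.
\item For $I=1$ and each $J\geq2$, there is a periodic zero-delay $\I$ with the following property. If $Q\in\Pi'$ satisfies \eqref{eq:ratio} with some factor $\rho$, for all $\gamma\geq0$ and $\pi\in\Pi'$, then $B^B\geq J/2$, where $B=32(3+c^2)\rho$.
\end{enumerate}
Thus, for one class and a fixed service distribution, the best worst-case factor is $\Theta(\log J/\log\log J)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:same}.
\end{IEEEproof}
Here $\pi$ need not respect the priorities. It may devote the server to one class and one order statistic. For the average age alone, the factors in \cite{km,sv} do not grow with $J$, under their traffic assumptions. Part 2) shows that growth is unavoidable when one policy must serve all order statistics.

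\section{Numerical Illustration}
Table~\ref{tab} evaluates our bounds for one class of $J$ unsynchronized zero-delay streams with exponential service. The entries come from the formulas above, and no simulation is involved. The obvious way to dominate every one-packet policy is to send all $J$ streams in each transmission. The table shows how much less is enough.

\begin{table}[h]
\centering
\caption{Worst-case width needed to dominate all one-packet policies}
\label{tab}
\begin{tabular}{|l|r|r|r|r|}
\hline
Number of streams $J$ & 16 & 256 & 4096 & 65536\\ \hline
Necessary (Theorem~\ref{thm:lower}) & 2 & 4 & 6 & 8\\
Sufficient (Theorem~\ref{thm:main}) & 10 & 20 & 30 & 40\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have measured how much lex-age-optimality depends on synchronization. For in-order arrivals and exponential service, logarithmic width restores dominance over all prioritized policies, and is needed in the worst case. Without extra width, and for arbitrary arrivals, the time averages of all order statistics can be approximated together within the optimal order $\log J/\log\log J$, for a fixed number of classes and a fixed service distribution of finite variance. The sharp constants in both results remain open.

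\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{mse} A. Maatouk, Y. Sun, A. Ephremides, and M. Assaad, ``Status updates with priorities: Lexicographic optimality,'' arXiv:2002.01916, 2020.
\bibitem{msej} A. Maatouk, Y. Sun, A. Ephremides, and M. Assaad, ``Timely updates with priorities: Lexicographic age optimality,'' \emph{IEEE Trans. Commun.}, 2022.
\bibitem{hajek} B. Hajek and P. Seri, ``Lex-optimal online multiclass scheduling with hard deadlines,'' \emph{Math. Oper. Res.}, 2005.
\bibitem{suk} Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, ``Age-optimal updates of multiple information flows,'' arXiv:1801.02394, 2018.
\bibitem{sk} Y. Sun and S. Kompella, ``Age-optimal multi-flow status updating with errors: A sample-path approach,'' arXiv:2310.00243, 2023.
\bibitem{km} I. Kadota and E. Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' \emph{IEEE Trans. Mobile Comput.}, 2021.
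\bibitem{sv} K. Saurav and R. Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{bss} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{st} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, 1985.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, 2000.
\bibitem{cgmp} S.-T. Chuang, A. Goel, N. McKeown, and B. Prabhakar, ``Matching output queueing with a combined input/output-queued switch,'' \emph{IEEE J. Sel. Areas Commun.}, 1999.
\bibitem{iacono} J. Iacono, ``Alternatives to splay trees with $O(\log n)$ worst-case access times,'' in \emph{Proc. ACM-SIAM SODA}, 2001.
\bibitem{kk} A. Kumar and J. Kleinberg, ``Fairness measures for resource allocation,'' in \emph{Proc. IEEE FOCS}, 2000.
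\bibitem{ss} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\end{thebibliography}

\appendices
\section{Proofs of Proposition~\ref{prop:rate} and Lemma~\ref{lem:prior}}\label{app:prelim}
\noindent$\bullet$ \textbf{Proposition~\ref{prop:rate}}: Let $0<\tau<1/J$. Stream $j$ has initial timestamp $u_j=j-J-1$ and a single packet, generated at $j\tau^2$. Let $\boldsymbol{d}_j$ be the age vector at time $\tau$ if only this packet has been delivered. Put $p_j(\D)=0$ if $[\D]\leq[\boldsymbol{d}_j]$, and $p_j(\D)=1$ otherwise. Then $p_j\in\Ps$. The rate-$\mu$ policy that serves stream $j$ has $p_j=0$ at time $\tau$ with probability at least $1-e^{-\mu(\tau-J\tau^2)}$.

With no delivery, $p_j=1$. The same is true after a single delivery from a stream $j'\neq j$. Indeed, if $j'<j$, no timestamp reaches $j\tau^2$. If $j'>j$, the number of timestamps that are at least $u_{j'}$ is $J-j'+1$, whereas $p_j=0$ requires $J-j'+2$.

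So $p_j=0$ holds for at most one $j$, unless there are two or more deliveries. Summing over $j$, a policy satisfying \eqref{eq:st} must have
\[
J\big(1-e^{-\mu(\tau-J\tau^2)}\big)\leq\kappa\mu\tau+J(\kappa\mu\tau)^2.
\]
For $\kappa<J$ this fails when $\tau$ is small. \hfill$\blacksquare$

\medskip
\noindent$\bullet$ \textbf{Lemma~\ref{lem:prior}}: Suppose that, for some $l\leq k$ and with positive probability, $\pi$ delivers an informative packet of class $l$ while it has an informative stream in a higher class.

Define $\pi'\in\Pi$ by running a simulated copy of $\pi$ on the same opportunities. Whenever the copy holds an informative class-$l$ packet in the server and has an informative stream in a higher class, $\pi'$ loads the freshest packet of the first such stream. At all other times it loads the same packet as the copy.

Every packet of classes $1,\ldots,l-1$ delivered by $\pi$ is delivered by $\pi'$ at the same time. Hence $C^i(\pi')\leq C^i(\pi)$ for all $i<l$. At the first opportunity where the policies differ, $\pi'$ obtains a strictly smaller age for a stream of these classes, and keeps it until the next opportunity. Thus $C^i(\pi')<C^i(\pi)$ for some $i<l$, contradicting the minimality of $\pi$. \hfill$\blacksquare$

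\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first treat one clock or one group, and then proceed by induction over the classes.

\begin{lemma}\label{lem:group}
Let $G$ be a set of streams, and fix any sequence of opportunities. Suppose that one of the following holds:
\begin{enumerate}
\item $G$ is a clock, and $P$ applies the clock rule to $G$ at every opportunity;
\item $G$ is chronological, $|G|\geq2$, and $P$ applies the window rule to $G$ at every opportunity.
\end{enumerate}
In both cases $P$ delivers the freshest packet of each selected stream. Then, for every width-one policy $\pi$ and all $x$ and $t$,
\[
|\{j\in G:U^j_P(t)\geq x\}|\geq|\{j\in G:U^j_\pi(t)\geq x\}|.
\]
\end{lemma}
\begin{IEEEproof}
Let $w_j(n)=W^j(t_n)$ and $u_j(n)=U_P^j(t_n)$, where index $0$ stands for time $0^-$. Thus $u_j(0)=w_j(0)$, and stream $j$ is informative at step $n$ when $u_j(n-1)<w_j(n)$. Fix $x$, and let $N(n)$ and $N'(n)$ be the two counts after step $n$, for $P$ and $\pi$ respectively. Both are non-decreasing, $N(0)=N'(0)$, and $N'$ grows by at most one per step.

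Suppose that $n$ is the first step with $N(n)<N'(n)$, and put $r=N'(n)\geq1$. Since $N(n-1)\geq N'(n-1)\geq r-1$,
\begin{equation}
N(n-1)=N(n)=r-1.
\label{eq:stuck}
\end{equation}
Therefore no stream selected at step $n$ satisfies
\begin{equation}
u_j(n-1)<x\leq w_j(n).
\label{eq:cross}
\end{equation}
On the other hand, $N'(n)=r$ implies that the first $r$ streams in the ranking by $w(n)$ all have $w_j(n)\geq x$. By \eqref{eq:stuck}, one of them, say $j^*$, satisfies \eqref{eq:cross}. It is informative and is not selected.

\emph{Case 1 (clock).} The selected stream $j$ has $u_j(n-1)\leq u_{j^*}(n-1)<x$. All informative streams of a clock have the same value of $w(n)$, so $w_j(n)\geq x$. Then $j$ satisfies \eqref{eq:cross}, a contradiction.

\emph{Case 2 (windows).} Let $\ell\geq1$ be the least integer with $4^\ell\geq r$. Then $\ell\leq\lceil\log_4|G|\rceil$ and $4^\ell\leq4r$. Let $F(m)$ be window $\ell$ at step $m$, so that $j^*\in F(n)$. Let $n_0\in\{0,\ldots,n\}$ be the first index at which some stream of $G$ has $w_j(n_0)\geq x$. We use the following fact.

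\smallskip
\noindent($*$) \emph{If $n_0\leq m'\leq m$ and $w_j(m)<x$, then $w_j(m')=w_j(n_0)$. If also $j\in F(m)$, then $j\in F(m')$.}
\smallskip

Indeed, $w_j(m)>w_j(n_0)$ would give $w_j(m)\geq x$ by \eqref{eq:chrono}. So $w_j$ is constant from $n_0$ to $m$. The other values of $w$ do not decrease and ties are broken by index, so every stream ranked ahead of $j$ at step $m'$ is still ahead at step $m$. This proves ($*$).

Since $j^*$ is not selected, window $\ell$ selects at step $n$ a set $H$ of five informative streams with $u_j(n-1)\leq u_{j^*}(n-1)<x$. None satisfies \eqref{eq:cross}. By ($*$), each $j\in H$ therefore has
\begin{equation}
u_j(n-1)<w_j(n)=w_j(n_0)<x.
\label{eq:H}
\end{equation}
As $u_j(n-1)\geq w_j(0)$, this forces $n_0\geq1$. By the choice of $n_0$ we have $N'(n_0-1)=0$, and hence $n-n_0+1\geq r$.

Consider any step $m$ with $n_0\leq m\leq n$. By ($*$) and \eqref{eq:H}, the five streams of $H$ lie in $F(m)$, are informative, and have $u_j(m-1)<x$. The window selects the five oldest informative streams, so it selects five streams with $u_j(m-1)<x$. This gives at least $5r$ pairs $(m,j)$ of a step and a stream selected by window $\ell$. They are of two types.
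\begin{itemize}
\item $w_j(m)\geq x$. Each such pair adds one to $N$. By \eqref{eq:stuck}, there are at most $r-1$ of them.
\item $w_j(m)<x$. By ($*$), $j\in F(n_0)$ and $u_j(m)=w_j(n_0)$. The stream is then not informative for as long as $w_j<x$, so it occurs in only one pair of this type. There are at most $|F(n_0)|\leq4r$ such pairs.
\end{itemize}
Thus $5r\leq5r-1$, a contradiction.
\end{IEEEproof}

\medskip
\noindent$\bullet$ \textbf{Induction over the classes}: Let $\pi$ be $k$-prioritized. It is then $i$-prioritized for each $i<k$, so we may assume \eqref{eq:path} for those classes. Let $\mathcal{E}$ be the set of opportunities at which $P$ has no informative stream in classes $1,\ldots,k-1$. For $k=1$, it contains all opportunities.

Suppose that $\pi$ delivers an informative class-$k$ packet at $t_n$. Then $\boldsymbol{U}^i_\pi(t_n^-)=\boldsymbol{W}^i(t_n)$ for every $i<k$. The induction hypothesis gives
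\[
\sum_jU^{i,j}_P(t_n^-)\geq\sum_jW^{i,j}(t_n).
\]
Since $U^{i,j}_P(t_n^-)\leq W^{i,j}(t_n)$ for each $j$, equality holds for each $j$. Hence $t_n\in\mathcal{E}$.

It follows that neither policy changes a delivered timestamp of class $k$ outside $\mathcal{E}$. At each opportunity in $\mathcal{E}$, $P$ applies its rules to class $k$; they select nothing if no stream of that class is informative. Apply Lemma~\ref{lem:group}, with the sequence $\mathcal{E}$, to each group that uses the window rule and to each clock of the other groups. These sets partition class $k$. Adding their counts and using \eqref{eq:count} gives $[\boldsymbol{U}^k_P(t)]\geq[\boldsymbol{U}^k_\pi(t)]$, which is \eqref{eq:path}.

For exponential service, run both policies on the same Poisson opportunities. Then \eqref{eq:path} orders the two penalty processes almost surely, which proves \eqref{eq:st}. \hfill$\blacksquare$

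\medskip
\noindent$\bullet$ \textbf{Proof of Corollary~\ref{cor:sync}}: Here $P\in\Pi$. Assume that $P$ lexicographically minimizes $(C^1,\ldots,C^{k-1})$, which is vacuous for $k=1$. A policy $\pi$ with the same first $k-1$ costs is also a minimizer, so it is almost surely $k$-prioritized by Lemma~\ref{lem:prior}. Theorem~\ref{thm:main} gives \eqref{eq:st}, and in particular $C^k(P)\leq C^k(\pi)$. This completes the induction and proves the first claim.

If $P$ and $\pi$ are both level $k-1$ lex-age-optimal, each is at least as good as the other in classes $1,\ldots,k-1$. Their first $k-1$ costs therefore agree. The second claim now follows from the first by induction on $k$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Theorem~\ref{thm:main} gives $s^*\leq\sum_G\sigma_G$. If $h_G=K_G$, then $\sigma_G\leq h_G$. Otherwise $h_G\geq2$ and $|G|<2^{h_G}$, so $\sigma_G\leq5\lceil h_G/2\rceil\leq4h_G$. It remains to prove the lower bounds. We take $\mu=1$ and all initial ages equal to $1$. A clock can be split into smaller clocks, so it suffices to use at most $K_G$ clocks in group $G$.

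\medskip
\noindent$\bullet$ \textbf{Step 1 (one group)}: Choose $L\leq K-1$ and integers $1\leq m_0<\cdots<m_L\leq J$, each dividing the next. Put $m_{-1}=0$. Clock $\ell$ consists of streams $m_{\ell-1}+1,\ldots,m_\ell$, and any remaining streams join clock $L$. Let $M$ be a multiple of $m_L$, and let $\delta>0$ satisfy $L\delta<1$. For each multiple $a$ of $m_\ell$ in $[0,M)$, the streams of clock $\ell$ generate packets at time $a+(L-\ell)\delta$, with zero delay.

Fix such a pair $(\ell,a)$, and put $x=a+(L-\ell)\delta$ and $t=a+m_\ell$. For a policy $\pi$, let $N_\pi$ be the number of streams with $U_\pi^j(t)\geq x$. The threshold penalty with $\alpha=t-x$ equals $J-N_\pi$ at time $t$. So \eqref{eq:weak} gives $\E N_Q\geq\E N_\pi$ for all $\pi\in\Pi$.

Each of the streams $1,\ldots,m_\ell$ has a packet generated in $[x,a+L\delta]$. Let $\pi$ send these packets one after another from time $a+L\delta$. If $Z$ is Poisson with mean $m$, then
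\[
\E\min\{m,Z\}=m-\tfrac12\E|Z-m|\geq m-\tfrac12\sqrt m.
\]
Starting $L\delta$ late loses at most $L\delta$ deliveries in expectation. Therefore $\E N_\pi\geq m_\ell-\frac12\sqrt{m_\ell}-L\delta$.

The clocks above $\ell$ generate nothing in $[x,t)$, so almost surely they contribute nothing to $N_Q$. The clocks below $\ell$ contribute at most $m_{\ell-1}$. Let $D_{\ell,a}$ be the number of packets of clock $\ell$ that $Q$ delivers in $(a,a+m_\ell)$. Then
\begin{equation}
\E D_{\ell,a}\geq m_\ell-m_{\ell-1}-\tfrac12\sqrt{m_\ell}-L\delta.
\label{eq:demand}
\end{equation}
Different pairs $(\ell,a)$ count different deliveries, and there are $M/m_\ell$ pairs for each $\ell$. A policy of width $s^*$ delivers at most $s^*M$ packets in $[0,M]$ in expectation. Summing \eqref{eq:demand} and letting $\delta\to0$ gives
\begin{equation}
s^*\geq\sum_{\ell=0}^L\Big(1-\frac{m_{\ell-1}}{m_\ell}-\frac1{2\sqrt{m_\ell}}\Big).
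\label{eq:sum}
\end{equation}

Take $m_\ell=2^\ell$ and $L=h_G-1$. The right side of \eqref{eq:sum} becomes
\begin{equation}
\frac{h_G}2-\frac12\sum_{\ell=1}^{h_G-1}2^{-\ell/2}\geq\max\Big\{\frac{h_G}4,\ \frac{h_G}2-\frac54\Big\},
\label{eq:dyadic}
\end{equation}
because the sum is at most $h_G/2$ and at most $1+\sqrt2$. This proves 1).

For 2), the case $K=1$ follows from \eqref{eq:dyadic}. For $K\geq2$, take $m_\ell=4(2K)^\ell$ and $L=K-1$. Then \eqref{eq:sum} gives
\[
s^*\geq K-\frac{K-1}{2K}-\frac12>K-1.
\]
Since $s^*\leq K$ is an integer, $s^*=K$.

\medskip
\noindent$\bullet$ \textbf{Step 2 (several groups)}: Number the groups $g=1,\ldots,d$. Give each one the pattern of Step 1 with $m_\ell=2^\ell$ and $L=h_G-1$, using a common $M$ and $\delta$. In group $g$, add $2gM$ to the generation times and add $T>2dM$ to the arrival times. Also give each stream of group $g$ one early packet, which is generated and arrives at $2gM-\frac12$. Within each group, packets still arrive in order of generation.

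Fix $(g,\ell,a)$, and now put $x=2gM+a+(L-\ell)\delta$ and $t=T+a+m_\ell$. The packets of groups $1,\ldots,g-1$, and the early packets of group $g$, have timestamps below $x$. All packets of groups $g+1,\ldots,d$ have timestamps above $x$. Let these later groups contain $b$ streams.

Let $\pi$ send the early packets until time $T$, and then act on group $g$ as in Step 1. It delivers all early packets with probability tending to one as $T\to\infty$. The later groups therefore contribute $b-o(1)$ to $\E N_\pi$, and at most $b$ to $N_Q$. Hence \eqref{eq:demand} holds, up to $o(1)$, for the deliveries of clock $\ell$ of group $g$ in $(T+a,T+a+m_\ell)$.

All these deliveries are distinct and lie in $[T,T+M]$. Sum over $(g,\ell,a)$, let $T\to\infty$ and $\delta\to0$, and use \eqref{eq:dyadic}. This gives $s^*\geq\frac14\sum_Gh_G$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:same}}\label{app:same}
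We take $\mu=1$. Let $D_\pi(T)$ be the number of deliveries of $\pi\in\Pi'$ by time $T$. It is at most the number of completions of a server that never idles. By the elementary renewal theorem,
\begin{equation}
\E D_\pi(T)\leq T+o(T).
\label{eq:cap}
\end{equation}

\noindent$\bullet$ \textbf{Step 1 (two bounds for every policy)}: Fix a class $i$ and a rank $r\leq J_i$. Let $a(t)$ be the $r$-th smallest of the values $t-W^j(t)$ in the class. Since $U^j_\pi\leq W^j$,
\begin{equation}
\Delta^{(r)}_\pi(t)\geq a(t).
\label{eq:lb1}
\end{equation}
If $t>y$ and $\Delta_\pi^{(r)}(t)\leq y$, then at least $r$ deliveries occur in $[t-y,t]$. Each delivery lies in this interval for a set of times $t$ of measure $y$. So the set $\{t\in[0,T]:\Delta_\pi^{(r)}(t)\leq y\}$ has measure at most $y+yD_\pi(T)/r$, and
\[
\int_0^T\Delta_\pi^{(r)}(t)\,dt\geq\int_0^r\Big(T-y-\frac{yD_\pi(T)}r\Big)dy.
\]
With \eqref{eq:cap}, this gives
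\begin{equation}
\E\int_0^T\Delta_\pi^{(r)}(t)\,dt\geq\frac{rT}2-o(T).
\label{eq:lb2}
\end{equation}

\noindent$\bullet$ \textbf{Step 2 (the age of MH after a round)}: Let round $n\geq0$ start at $\tau_n$. The lengths $Y_n=\tau_{n+1}-\tau_n$ are i.i.d., with mean $R$ and variance $Rc^2$. The initial delay has finite mean and makes $(\tau_n)$ a stationary renewal process. Hence, for measurable $f\geq0$,
\begin{equation}
\E\sum_{n\geq0}f(\tau_n)=\frac1R\int_0^\infty f(t)\,dt.
\label{eq:stat}
\end{equation}
For $n\geq2J$, define
\[
b_n=\frac1r\sum_{m=n-2r+1}^na(\tau_m),\qquad Z_n=\tau_{n+1}-\tau_{n-J+1}.
\]
At least $r$ of the $2r$ terms $a(\tau_m)$ are at most $b_n$.

\emph{Case 1: $b_n\leq Rq^q$.} Let $\theta$ be the least horizon $Rq^\ell$ that is at least $b_n$, so that $\theta\leq R+qb_n$. Put $x=\tau_{n-2r+1}-\theta$. At least $r$ of the rounds $m\in\{n-2r+1,\ldots,n\}$ have $a(\tau_m)\leq\theta$. In each of them, at least $r$ streams are eligible for horizon $\theta$, and every eligible stream has $W^j(\tau_m)\geq x$.

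Suppose that fewer than $r$ streams have $U^j_Q\geq x$ at the start of such a round. Then the oldest eligible stream has $U^j_Q<x$, and it has $U^j_Q\geq x$ when the round ends. Hence at least $r$ streams have $U^j_Q(\tau_{n+1})\geq x$, and
\[
\Delta_Q^{(r)}(\tau_{n+1})\leq\tau_{n+1}-\tau_{n-2r+1}+R+qb_n.
\]

\emph{Case 2: $b_n>Rq^q\geq2JR$.} The cyclic selection visits every stream of the class in rounds $n-J+1,\ldots,n$. Therefore
\[
\Delta_Q^{(r)}(\tau_{n+1})\leq a(\tau_{n-J+1})+Z_n,
\]
and $Z_n\leq b_n+(Z_n-2JR)^+$.

In both cases,
\begin{equation}
\Delta_Q^{(r)}(\tau_{n+1})\leq qb_n+a(\tau_{n-J+1})+V_n,
\label{eq:round}
\end{equation}
where $V_n=\tau_{n+1}-\tau_{n-2r+1}+R+(Z_n-2JR)^+$. The inequality $(z-v)^+\leq z^2/(4v)$, with $z=Z_n-JR$ and $v=JR$, gives
\[
\E V_n\leq(2r+1)R+c^2/4.
\]

\noindent$\bullet$ \textbf{Step 3 (time averages)}: The integral of $\Delta_Q^{(r)}$ up to $\min\{T,\tau_{2J+1}\}$ has expectation $o(T)$. This follows from dominated convergence, because ages grow at most at unit rate and $\E\tau_{2J+1}<\infty$. The rest of the integral over $[0,T]$ is at most
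\[
\sum_{n\geq2J}\one\{\tau_{n+1}\leq T\}\Big(Y_{n+1}\Delta_Q^{(r)}(\tau_{n+1})+\tfrac12Y_{n+1}^2\Big).
\]
Insert \eqref{eq:round}, and note that $Y_{n+1}$ is independent of $\tau_0,\ldots,\tau_{n+1}$. Each $a(\tau_m)$ occurs in the terms $qb_n+a(\tau_{n-J+1})$ with total weight at most $2q+1$, and only if $\tau_m\leq T$. By \eqref{eq:stat}, these terms contribute at most $(2q+1)\int_0^Ta(t)\,dt$ in expectation.

For the other terms, bound the indicator by $\one\{\tau_{n-2J+1}\leq T\}$, which is independent of $(V_n,Y_{n+1})$. By \eqref{eq:stat}, the expectations of these indicators add up to at most $T/R$. Since $\E Y_{n+1}^2=R^2+Rc^2$, we obtain
\begin{align*}
\E\int_0^T\Delta_Q^{(r)}(t)\,dt\leq{}&(2q+1)\int_0^Ta(t)\,dt\\
&+\Big[\big(2r+\tfrac32\big)R+\tfrac34c^2\Big]T+o(T).
\end{align*}
The bracket is at most $(7R+\frac32c^2)\,r/2$. By \eqref{eq:lb1} and \eqref{eq:lb2},
\[
\E\int_0^T\Delta_Q^{(r)}(t)\,dt\leq\rho\,\E\int_0^T\Delta_\pi^{(r)}(t)\,dt+o(T).
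\]
Multiply by $\gamma_r$, sum over $r$, divide by $T$ and take the upper limit. This proves part 1).

\medskip
\noindent$\bullet$ \textbf{Step 4 (the converse)}: Let stream $j$ generate a packet at each non-negative multiple of $2^{\lceil\log_2j\rceil}$, with zero delay. Let $r\leq J$ be a power of two. Consider the policy that sends streams $1,\ldots,r$ cyclically and without pause, resending when nothing is new. Each packet has age at most $r$ when its transmission starts. So, after the first cycle, $\Delta^{(r)}(t)$ is at most $r$ plus the time since the start of the $r$-th last completed transmission. That time has long-run expected average $r+(1+c^2)/2$, by the renewal-reward computation used in Step 3. The time average of $\Delta^{(r)}$ under this policy is therefore at most $(3+c^2)r$.

Suppose that $Q$ satisfies \eqref{eq:ratio} with factor $\rho$. The optimal averages are finite, and positive by \eqref{eq:lb2}, so $\rho\geq1$. Let $C$ be the least power of two with $C\geq(3+c^2)\rho$. The time average of $\Delta_Q^{(r)}$ is then at most $Cr$.

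Take $r\geq2$ and $y=4Cr$. By Markov's inequality, $\Delta_Q^{(r)}(t)>y$ for an expected long-run fraction of time at most $1/4$. The interval $[t-y,t]$ contains a multiple of $4y$ for a fraction $1/4$ of the time. The remaining times $t\in(y,T]$ thus have expected measure at least $T/2-o(T)$.

At each remaining time, at least $r$ streams have a packet that was both generated and delivered in $[t-y,t]$. None of them has index above $2y$, because such streams generate only at multiples of $4y$. So at least $r/2$ of them have index in $(r/2,8Cr]$. Let $D^r(T)$ count the deliveries of $Q$ from this index range by time $T$. Integrating over $t$ gives $y\,\E D^r(T)\geq rT/4-o(T)$, that is,
\[
\E D^r(T)\geq T/\beta-o(T),\qquad\beta=16C.
\]
Apply this with $r=2\beta^e$, for all integers $e$ with $0\leq e\leq\log_\beta(J/2)$. The index ranges $(\beta^e,\beta^{e+1}]$ are disjoint, and there are more than $\log_\beta(J/2)$ of them. By \eqref{eq:cap}, $\log_\beta(J/2)\leq\beta$, so $\beta^\beta\geq J/2$. Since $1\leq\beta\leq32(3+c^2)\rho=B$, part 2) follows. \hfill$\blacksquare$

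\end{document}
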